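# Learning Intersections of Halfspaces with an Optimal Number of Superset or Disjointness Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of convex concepts over the grid $\{0,1,\ldots,n-1\}^d$ for fixed $d\ge2$. We give a deterministic polynomial-time algorithm that learns an intersection of $k$ halfspaces whose convex hull has $m$ vertices from $2m+O(k\log n)$ superset queries, or from as many disjointness queries. Every query is a single halfspace. The algorithm of Hegedűs (COLT 1994) uses $O(m^{\lfloor d/2\rfloor}\log n)$ queries. With matching lower bounds, we show that in both models intersections of $k$ halfspaces have query complexity $\Theta(k^{\lfloor d/2\rfloor}(\log n)^{d-1})$ for $2\le k\le n^{1/2-\varepsilon}$, and single halfspaces have query complexity $\Theta(\log n+(\log n)^{d-2})$.

## 1 Introduction

A convex concept over the grid $X_n^d=\{0,1,\ldots,n-1\}^d$ can be learned by collecting the vertices of its convex hull. Hegedűs [11] turned this observation into an algorithm for fixed $d$. If the hull has $m$ vertices, his algorithm optimizes $O(m^{\lfloor d/2\rfloor})$ linear functions over the target, one for each vertex and one for each facet. Each optimization is a binary search with $O(\log n)$ superset or disjointness queries. Using the vertex bound of Cook *et al.* [10], he concluded that intersections of $k=O((\log n)^\alpha)$ halfspaces are learnable with $O((\log n)^{(d\alpha+d-1)\lfloor d/2\rfloor+1})$ queries [11, Theorem 4.4].

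The geometry is now better understood. Chirkov [7] proved that $m=O(k^{\lfloor d/2\rfloor}(\log n)^{d-1})$, and results of Veselov [20] and Chirkov [6] show that this order is attained by integer hulls (see the survey [21]). Substitution into Hegedűs's theorem gives $O(k^{\lfloor d/2\rfloor^2}(\log n)^{(d-1)\lfloor d/2\rfloor+1})$ queries, which is the best earlier bound known to us. Later work on learning [8, 12, 22] has concentrated on membership queries and teaching sets for single halfspaces.

In this paper we remove both the cost of the facets and the cost of the binary searches. Our learner keeps weights on all halfspaces and uses them to predict the result of each optimization. Two queries check a prediction. A correct prediction yields a new vertex, and only $O(k\log n)$ predictions fail in the whole run. The same weights let the learner certify that it has found everything without visiting the facets. The total is $2m+O(k\log n)$ queries, the time is $\mathit{poly}(k,\log n)$, and neither $k$ nor $m$ has to be known. The algorithm is close to optimal on each individual target, since any learner for intersections of $k+1$ halfspaces needs $m$ queries on that target.

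It follows that intersections of $k$ halfspaces are learnable with $O(k^{\lfloor d/2\rfloor}(\log n)^{d-1})$ proper superset or disjointness queries. We prove that this is optimal for $2\le k\le n^{1/2-\varepsilon}$, even among learners with improper queries and unlimited time. For $k=1$ a further geometric argument gives the tight bound $\Theta(\log n+(\log n)^{d-2})$. We also reduce the number of steps in the parallel membership query algorithm of [11] to the optimal $\Theta(\log n/\log\log n)$, with the same number of processors.

For $k=O((\log n)^\alpha)$, the exponent of $\log n$ thus falls from $(d\alpha+d-1)\lfloor d/2\rfloor+1$ to $\alpha\lfloor d/2\rfloor+d-1$. This is a strict improvement for all $d\ge2$ and $\alpha\ge0$.

Several ingredients are borrowed. The weight update is that of Littlestone's Winnow [15]. Its threshold is relative to the total weight, as in the covering algorithms of Clarkson [9] and of Brönnimann and Goodrich [4]. Maass and Warmuth [17] showed how to store exponentially many Winnow weights implicitly for geometric classes. The lexicographic choice of vertices comes from [11, 19].

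## 2 Preliminaries

The dimension $d\ge2$ is fixed, $n\ge2$, and logarithms are binary. Implied constants and degrees of polynomials may depend on $d$ and on other parameters declared fixed. We write $X=X_n^d$ and $B=[0,n-1]^d$, and $\mathrm{CH}(S)$ is the convex hull of $S$.

A concept $c\subseteq X$ is *convex* if $c=\mathrm{CH}(c)\cap X$. Following [11], we write $\mathrm{POLYTOPE}_n^d$ for the class of convex concepts. The classes $\mathrm{HALFSPACE}_n^d$, $k\text{-}\mathrm{HALFSPACE}_n^d$ and $\mathrm{GP\text{-}BOX}_n^d$ consist of the subsets of $X$ cut out by one linear inequality, by $k$ linear inequalities, and by a box in general position, respectively. For convex $c$, let $m(c)$ be the number of vertices of $\mathrm{CH}(c)$, and let $\kappa(c)$ be the least $k\ge1$ with $c\in k\text{-}\mathrm{HALFSPACE}_n^d$.

We use Angluin's model [1], with deterministic learners. For a target $c$, a *superset query* asks whether $c\subseteq h$, and a *disjointness query* asks whether $c\cap h=\emptyset$. A negative answer comes with an adversarially chosen point of $c$ as a counterexample. A query is *proper* if $h$ belongs to the class being learned. The optimal worst-case numbers of proper queries of the two kinds for a class $C$ are $\mathrm{SUPR}(C)$ and $\mathrm{DISJ}(C)$. A *membership query* asks whether a given point is in $c$. An *optimization query* returns a point of $c$ optimizing a given linear function, or reports that $c$ is empty. An *equivalence query* asks whether $h=c$, and if not, returns a point where they differ.

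A *halfspace query* asks whether a given linear inequality holds on $c$, and if not, returns a point of $c$ violating it. This is a superset query with a halfspace, and equally a disjointness query with the complementary halfspace. In both readings it is proper for all four classes above. It can also be answered by one optimization query.

The *lattice width* of a compact convex set $K\subseteq\mathbb R^j$ is
$$\mathrm{wd}(K)=\min_{v\in\mathbb Z^j\setminus\{0\}}\ \max_{x,y\in K}\ v\cdot(x-y).$$
We use the following known results.

**(F1)** [11, Lemma 4.2] Every halfspace over $X$ is defined by an inequality with integer coefficients of absolute value $n^{O(1)}$.

**(F2)** [7], [8, Theorem 2] Fix $j\ge1$. If a polytope $P\subseteq\mathbb R^j$ is given by $k$ inequalities with integer coefficients of absolute value at most $W\ge2$, then $\mathrm{CH}(P\cap\mathbb Z^j)$ has $O(k^{\lfloor j/2\rfloor}(\log W)^{j-1})$ vertices. With (F1), this gives
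$$m(c)=O\big(\kappa(c)^{\lfloor d/2\rfloor}(\log n)^{d-1}\big).\tag{1}$$

**(F3)** In fixed dimension, polynomial time suffices to solve mixed integer linear programs [14], to count the integer points of a rational polytope [2], and to list the vertices of their convex hull [19]. The same holds for the standard computations of arrangements, convex hulls, triangulations, volumes and centroids.

**(F4)** (Flatness theorem, see [13].) A convex body in $\mathbb R^j$ with no integer point in its interior has lattice width at most a constant $\varphi_j$.

**(F5)** [16] $\mathrm{HALFSPACE}_n^d$ is learnable in $\mathit{poly}(\log n)$ time with $O(\log n)$ proper equivalence queries.

**(F6)** [8, 22] Call $x\in X$ *essential* for a halfspace $h$ if changing the label of $x$ alone gives another halfspace. The essential points form a *teaching set*, that is, no other halfspace agrees with $h$ on all of them. The maximum number of essential points of a halfspace over $X$ is $\Theta((\log n)^{d-2})$.

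For $w=(w_0,\ldots,w_d)$, put $w(x)=w_0+\sum_iw_ix_i$ and $h_w=\{x\in X\mid w(x)\ge0\}$. Let $D=d+1$ and $Q=[-1,1]^D$. The following standard consequence of (F1) lets us measure progress by volume.

**Lemma 2.1.** *There is an integer $\gamma=\gamma(d)$ such that, for every halfspace $h$ over $X$, the set $Q(h)=\{w\in Q\mid h_w=h\}$ has volume at least $n^{-\gamma}\,\mathrm{vol}(Q)$.*

**Proof:** Write $h=h_w$, where $w$ has integer entries bounded by $W=n^{O(1)}$, and add $1/2$ to $w_0$. This preserves $h_w$ and makes $|w(x)|\ge1/2$ on $X$. Changing each entry by at most $1/(4dn)$ now changes no label. After division by $W+1$ we obtain a cube of side $n^{-O(1)}$ inside $Q(h)$. ∎

## 3 Learning convex polytopes

Let $c$ be a convex target. The learner stores the set $V$ of counterexamples received and the inequalities confirmed so far. Let $R$ be the set of points of $X$ satisfying these inequalities. Then
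$$\mathrm{CH}(V)\cap X\subseteq c\subseteq R,$$
so the target is known as soon as $U=R\setminus\mathrm{CH}(V)$ is empty. The procedure *Ask* makes a halfspace query, updates $R$ after *yes* or $V$ after *no*, and returns the answer.

The learner also has a guess $k$ for $\kappa(c)$ and a set $N$ of points known to be outside $c$. The *weight* of $w\in Q$ is
$$\rho(w)=\begin{cases}2^{|N\setminus h_w|}&\text{if }V\subseteq h_w,\\0&\text{otherwise.}\end{cases}$$
The total weight is positive, because $\rho=1$ on $Q(X)$. Let $\mu$ be the probability measure on $Q$ with density proportional to $\rho$. The *load* of a point $x$ is $\lambda(x)=\mu\{w\mid w(x)<0\}$.

Points of small load will be predicted to lie in $c$. To optimize over these points efficiently, we first replace $\mu$ by a measure with small support.

**Lemma 3.1.** *Given $V$, $N$ and $k$, one can compute in $\mathit{poly}(|V|,|N|,k,\log n)$ time a probability measure $\nu$, supported on finitely many rational vectors $w$ with $V\subseteq h_w$, such that*
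$$\big|\nu\{w\mid w(x)<0\}-\lambda(x)\big|\le\frac1{8k}\qquad\text{for all }x\in X.$$

**Proof:** The hyperplanes $w(x)=0$, for $x\in V\cup N$, cut $Q$ into polynomially many cells, and $\rho$ is constant inside each cell. Triangulate the cells of positive weight. This expresses $\mu$ as a mixture, with computable rational coefficients, of uniform measures on simplices. Every $w$ in one of these closed simplices satisfies $V\subseteq h_w$.

On each simplex, replace the uniform measure by the uniform measure on the points whose barycentric coordinates are multiples of $1/r$. We claim that the measure of any open halfspace $G$ changes by $O(1/r)$. By affine invariance it suffices to consider $\Delta=\{t\in\mathbb R^D\mid t\ge0,\ \sum t_i\le1\}$. Only $O(r^{D-1})$ cubes of the grid $r^{-1}\mathbb Z^D$ meet $\partial\Delta$ or $\Delta\cap\partial G$. Hence $\Delta\cap G$ contains $r^D\mathrm{vol}(\Delta\cap G)+O(r^{D-1})$ grid points, uniformly in $G$, and likewise for $\Delta$. This proves the claim. Now take $r$ to be a sufficiently large constant multiple of $k$. ∎

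Call $x\in X$ *heavy* if $\nu\{w\mid w(x)<0\}\ge3/(8k)$, and *light* otherwise. Then
$$\lambda(x)\ge\frac1{4k}\ \text{ for heavy }x,\qquad\lambda(x)\le\frac1{2k}\ \text{ for light }x.\tag{2}$$
If $U$ contains a light point, the learner tests whether an extreme light point is a vertex of the target. Otherwise it tests a halfspace that would exclude a large part of $U$.

**Theorem 3.2.** *For fixed $d$, there is a deterministic algorithm that, given only $n$, learns every $c\in\mathrm{POLYTOPE}_n^d$ with at most*
$$2m(c)+O(\kappa(c)\log n)$$
*halfspace queries. It runs in $\mathit{poly}(\kappa(c),\log n)$ time and outputs the vertices of $\mathrm{CH}(c)$. The same bound therefore holds for superset, for disjointness, and for optimization queries.*

```
(1)  V ← ∅;  R ← X;  N ← ∅;  k ← 1;
(2)  while U = R \ CH(V) is not empty do begin
(3)    compute ν by Lemma 3.1;   { fixes "heavy" and "light" for this round }
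(4)    if all points of U are heavy then begin
(5)      choose w in the support of ν maximizing |U \ h_w|;
(6)      Ask( w(z) ≥ 0 )
(7)    end else begin
(8)      find an integer inequality a·z ≤ b that holds on V
           and fails at some light point of R;
(9)      let ℓ(z) = n^d (a·z) + z_1 + n z_2 + ... + n^(d−1) z_d;
(10)     let x be the light point of R maximizing ℓ;
(11)     if Ask( ℓ(z) ≤ ℓ(x) ) = yes then
(12)       if Ask( ℓ(z) ≤ ℓ(x) − 1 ) = yes then add x to N
(13)   end;
(14)   if more than T_k rounds, not counting vertex rounds, have been
         made with the current k then begin k ← 2k;  N ← ∅ end
(15) end;
(16) output the vertices of CH(V).
```

Figure 1: *The WeightedHull algorithm*

**Proof:** We analyze the algorithm of Figure 1 with $T_k=4(\gamma+d)k\lceil\log n\rceil$. A *round* is one pass through the loop, and a *phase* consists of the rounds with the same $k$. A round makes at most two queries. It is

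- a *covering round* if line (6) receives *yes*;
- a *heavy round* if line (6) or line (11) receives *no*;
- a *light round* if line (12) receives *yes*;
- a *vertex round* if line (12) receives *no*.

The output is correct whenever the algorithm stops, so we have to count the rounds.

*What a round finds.* On $X$, the sum $z_1+nz_2+\cdots+n^{d-1}z_d$ takes distinct integer values in $[0,n^d-1]$. Thus $\ell$ is injective on $X$, and $a\cdot z>a\cdot z'$ implies $\ell(z)>\ell(z')$. In particular, the point $x$ of line (10) satisfies $a\cdot x>b$, so $x\notin V$.

In a vertex round the counterexample has the same $\ell$-value as $x$, and hence equals $x$. It is the unique maximizer of $\ell$ on $c$, so a new vertex of $\mathrm{CH}(c)$ enters $V$. There are therefore at most $m(c)$ vertex rounds in the whole run.

In a heavy round the counterexample $y$ is heavy. Indeed, in line (6) we have $V\subseteq h_w$, so $y\in U$. In line (11) we have $y\in R$ and $\ell(y)>\ell(x)$, so $y$ is not light.

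In a light round a light point $x\notin c$ enters $N$. It was not there before, because a point leaves $R$ when it enters $N$.

*Covering rounds.* If all points of $U$ are heavy, the $\nu$-average of $|U\setminus h_w|$ is at least $3|U|/(8k)$. A covering round therefore multiplies $|U|$ by at most $1-1/(3k)$. The set $U$ never grows and has at most $n^d$ points. So a phase has at most $1+3dk\ln n\le4dk\log n$ covering rounds.

*Heavy and light rounds.* Consider a phase with $k\ge\kappa(c)$. Write $c=h_1\cap\cdots\cap h_k$, repeating halfspaces if necessary, and put
$$\Phi=\prod_{i=1}^k\mu(Q(h_i))\le1.$$
At the start of the phase $N$ is empty. Then $\rho\le1$ on $Q$, and $\rho=1$ on each $Q(h_i)$ because $V\subseteq c$. Lemma 2.1 gives $\Phi\ge n^{-\gamma k}$.

Adding a point $y\in c$ to $V$ leaves the weight of every $Q(h_i)$ unchanged and multiplies the total weight by $1-\lambda(y)$. So $\Phi$ does not decrease. By (2), a heavy round multiplies it by at least
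$$\left(1-\frac1{4k}\right)^{-k}\ge e^{1/4}>\frac65.$$
Adding a light point $x\notin c$ to $N$ multiplies the total weight by $1+\lambda(x)$. Some $h_i$ excludes $x$, so the weight of that $Q(h_i)$ doubles, while no weight decreases. By (2), a light round multiplies $\Phi$ by at least
$$2\left(1+\frac1{2k}\right)^{-k}\ge2e^{-1/2}>\frac65.$$
Covering rounds do not affect $\Phi$. Hence the phase has at most $\gamma k\log n/\log(6/5)\le4\gamma k\log n$ heavy and light rounds together.

It follows that line (14) never ends a phase with $k\ge\kappa(c)$. Thus $k<2\kappa(c)$ throughout. The number of rounds other than vertex rounds is at most the sum of $T_k+1$ over the powers of two below $2\kappa(c)$, which is $O(\kappa(c)\log n)$. This proves the query bound.

*Running time.* By (1), the number of rounds is $\mathit{poly}(\kappa(c),\log n)$. The hyperplanes $\{z\mid w(z)=0\}$, for $w$ in the support of $\nu$, form an arrangement of polynomial size. The grid points on any one of its relatively open faces are all heavy or all light. The points of $R$ on such a face are the integer points of a rational polytope, since a strict inequality with integer coefficients can be tightened by one.

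We can therefore use (F3), face by face, to count heavy or light points in a polytope and to optimize over them. This implements lines (2), (4), (5) and (10). For line (8), try each inequality in a description of $\mathrm{CH}(V)$, using $0\le-1$ if $V$ is empty. All queried coefficients are computed from $k$ and from points of $X$, so their lengths stay polynomial. ∎

A term linear in $m(c)$ cannot be avoided, even if the counterexamples are chosen to help the learner.

**Lemma 3.3.** *Let $c\in C$, and let $E\subseteq c$ be such that $c\setminus\{x\}\in C$ for every $x\in E$. Any learner for $C$ that uses superset, disjointness, membership and optimization queries, proper or not, makes at least $|E|$ queries on the target $c$.*

**Proof:** Each query singles out at most one point: the counterexample, the point asked about, or the optimizer returned. If some $x\in E$ is never singled out, all the answers are also legal for $c\setminus\{x\}$. ∎

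A vertex of $\mathrm{CH}(c)$ can be cut off from the rest of $c$ by one more halfspace. Consequently:

**Corollary 3.4.** *If $\kappa(c)<k$, every learner for $k\text{-}\mathrm{HALFSPACE}_n^d$ that uses these four kinds of queries makes at least $m(c)$ queries on $c$.*

## 4 Learning intersections of halfspaces

Theorem 3.2 and (1) give the upper bound we want. For the lower bound we need concepts with many vertices. The next lemma uses Veselov's averaging over congruences [20], which Chirkov [6] extended to many inequalities. We include a proof because we need the vertices to lie in the prescribed grid, uniformly as $k$ grows with $n$.

**Lemma 4.1.** *Fix $d\ge2$ and $\varepsilon>0$. For $1\le k\le n^{1/2-\varepsilon}$, some $c\in k\text{-}\mathrm{HALFSPACE}_n^d$ has $m(c)=\Omega(k^{\lfloor d/2\rfloor}(\log n)^{d-1})$.*

**Proof:** We may assume that $n$ is large. Choose a prime $p$ between $n/(8dk^2)$ and $n/(4dk^2)$, and put $L=3pk^2$. Then $\log p=\Omega(\log n)$ and $dL\le n-1$.

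A *corner* of a polyhedron $P$ will mean a point $u\in\mathbb Z^d$ together with a basis $b_1,\ldots,b_d$ of $\mathbb Z^d$ such that

- $P\subseteq\{u+\sum t_ib_i\mid t_i\ge0\}$, and
- the *block* $\{u+\sum t_ib_i\mid 0\le t_i\le p\}$ lies in $P\cap[0,L]^d$.

We first construct a polyhedron $P$, given by at most $k$ inequalities, that has $\Omega(k^{\lfloor d/2\rfloor})$ corners with disjoint blocks. For $k\le2d$, take the nonnegative orthant, with its one corner. It may have more than $k$ inequalities, but we shall see that only one is needed.

For $k>2d$, put $e=\lfloor d/2\rfloor$ and $J=\lfloor(k-1)/e\rfloor-1=\Omega(k)$. Let $G\subseteq\mathbb R^2$ be defined by
$$y_2\ge jy_1-3p\,j(j+1)/2\qquad(j=0,\ldots,J).$$
For $0\le i\le J+1$, the point $u_i=3p\,(i,\ i(i-1)/2)$ has slack $3p(i-j)(i-j-1)/2\ge0$ in inequality $j$. Thus $u_i\in G\cap[0,L]^2$. For $1\le j\le J$, inequalities $j-1$ and $j$ define the cone at $u_j$ generated by $(-1,1-j)$ and $(1,j)$, and these vectors form a basis of $\mathbb Z^2$. The corresponding block lies in the triangle $u_{j-1}u_ju_{j+1}$. Its first coordinates are within $p$ of $3pj$, so the $J$ blocks are disjoint. Take $P=G^e$ for even $d$ and $P=G^e\times[0,\infty)$ for odd $d$. This polyhedron has at most $e(J+1)+1\le k$ inequalities and $J^e$ corners with disjoint blocks.

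Next choose $g_0,\ldots,g_{d-1}$ independently and uniformly from $\{0,\ldots,p-1\}$, and define
$$\psi(x)=\Big(x_1,\ldots,x_{d-1},\ px_d+g_0-\sum_{i<d}g_ix_i\Big),\qquad c=\{x\in X\mid\psi(x)\in P\}.$$
Then $\kappa(c)\le k$. For the orthant this holds because its first $d-1$ inequalities are automatically satisfied on $X$. The map $\psi$ is a bijection from $\mathbb Z^d$ onto
$$\Lambda=\Big\{z\in\mathbb Z^d\ \Big|\ z_d+\sum_{i<d}g_iz_i\equiv g_0\pmod p\Big\}.$$
Every point of $\Lambda\cap[0,L]^d$ has its preimage in $X$, since the last coordinate of the preimage is an integer in $(-1,dL]$. A given integer point belongs to $\Lambda$ with probability $1/p$. Two given points that are distinct modulo $p$ both belong to $\Lambda$ with probability at most $1/p^2$.

Fix a corner, and use its basis as a coordinate system with origin $u$. Let $M=p/(2(d+1)^d)$, and let $t$ be a vector of positive integers with $\prod t_i\le M$. Then $t$ lies in the block. The set
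$$C_t=\Big\{s\in\mathbb Z_{\ge0}^d\ \Big|\ \sum_is_i/t_i\le d\Big\}$$
contains $t$ and has at most $\prod(dt_i+1)\le p/2$ points. They are distinct modulo $p$, since $s_i\le dt_i<p$. So with probability at least $1/p-(p/2)/p^2=1/(2p)$, the point $t$ is the only point of $C_t$ in $\Lambda$. In that case $t$ is the unique minimizer of $\sum s_i/t_i$ on $P\cap\Lambda$, and its preimage is a vertex of $\mathrm{CH}(c)$.

The number of admissible vectors $t$ is at least
$$\sum_{1\le t_1,\ldots,t_{d-1}\le M^{1/d}}\left\lfloor\frac M{t_1\cdots t_{d-1}}\right\rfloor=\Omega\big(p(\log p)^{d-1}\big).$$
Each block therefore contributes $\Omega((\log n)^{d-1})$ vertices in expectation. Summing over the disjoint blocks proves the lemma. ∎

We can now replace [11, Theorem 4.4] by a tight bound.

**Theorem 4.2.** *Fix $d\ge2$. For every $k\ge1$, the class $k\text{-}\mathrm{HALFSPACE}_n^d$ is learnable in $\mathit{poly}(k,\log n)$ time with $O(k^{\lfloor d/2\rfloor}(\log n)^{d-1})$ halfspace queries. For fixed $\varepsilon>0$ and $2\le k\le n^{1/2-\varepsilon}$, both $\mathrm{SUPR}(k\text{-}\mathrm{HALFSPACE}_n^d)$ and $\mathrm{DISJ}(k\text{-}\mathrm{HALFSPACE}_n^d)$ are*
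$$\Theta\big(k^{\lfloor d/2\rfloor}(\log n)^{d-1}\big).$$
*The lower bound also holds for learners that combine arbitrary superset, disjointness, membership and optimization queries.*

**Proof:** The upper bound follows from Theorem 3.2 and (1), since $d\ge2$. For the lower bound, apply Corollary 3.4 to the concept that Lemma 4.1 provides for $k-1$ halfspaces. ∎

A box has $2d$ facets, so the exponent $(d-1)\lfloor d/2\rfloor+1$ in [11, Corollary 4.5] also improves.

**Corollary 4.3.** *For fixed $d\ge2$, the class $\mathrm{GP\text{-}BOX}_n^d$ is learnable in $\mathit{poly}(\log n)$ time with $O((\log n)^{d-1})$ proper superset queries, or as many proper disjointness queries.*

The case $k=1$ remains. A single halfspace can still have $\Omega((\log n)^{d-1})$ vertices, but the learner need not see them all. We show that $O(\log n)$ queries confine the uncertainty to a constant number of hyperplanes. We begin with a standard consequence of flatness.

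**Lemma 4.4.** *If $K\subseteq\mathbb R^d$ is a convex body with $\mathrm{wd}(K)>(d+1)\varphi_d$, then its centroid $q$ lies in $\mathrm{CH}(K\cap\mathbb Z^d)$.*

**Proof:** The centroid satisfies $-(K-q)\subseteq d(K-q)$ (see [3]). Hence $q+(K-K)/(d+1)\subseteq K$. Let $\ell$ be any linear function, and let $y$ minimize it on $K$. The body $q+(K-y)/(d+1)$ lies in $K\cap\{\ell\ge\ell(q)\}$, and by (F4) it contains an integer point. So $q$ cannot be strictly separated from $K\cap\mathbb Z^d$. ∎

**Lemma 4.5.** *Given a halfspace $h$ over $X$, one can compute in polynomial time a set $Y\subseteq\mathrm{CH}(h)$ of $O(1)$ rational points and $O(1)$ hyperplanes with the following property. If $c\subseteq h$ is a halfspace over $X$ and $Y\subseteq\mathrm{CH}(c)$, then the hyperplanes cover $h\setminus c$.*

**Proof:** Fix an integer $\omega>2(d+1)\varphi_d$. We may assume that $h\ne\emptyset$ and $n>d\omega$, as otherwise $O(1)$ hyperplanes cover $h$. Write $h=\{x\in X\mid f(x)\ge0\}$, where $f(x)=a\cdot x-\beta$, $a\in\mathbb Z^d$ and $\beta\in\mathbb Z+\frac12$. Thus $f$ vanishes at no integer point. After reflections $x_i\mapsto n-1-x_i$, we have $a\ge0$.

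Suppose first that $d\omega a_i\ge\beta$ for some $i$. Let $Y$ consist of the vertices of the box $\{x\in B\mid x_i\ge d\omega\}$, all of which lie in $h$. If $Y\subseteq\mathrm{CH}(c)$, then $c$ contains all grid points of this box. The hyperplanes $x_i=j$, for $0\le j<d\omega$, cover the other grid points.

Now suppose that $d\omega a_i<\beta$ for all $i$. For $0<\delta\le\beta$ put
$$A_\delta=\{x\in B\mid-\delta\le f(x)\le0\}.$$
The set $A_\beta$ contains $[0,\omega]^d$, so $\mathrm{wd}(A_\beta)\ge\omega$. Since $f(0)<0$ and $h\neq\emptyset$, we have $a\ne0$, and there is a point $o\in B$ with $f(o)=0$. The direction $a$ shows that $\mathrm{wd}(A_\delta)\le\delta$. The inclusion $(A_\delta+o)/2\subseteq A_{\delta/2}$ shows that $\mathrm{wd}(A_\delta)\le2\,\mathrm{wd}(A_{\delta/2})$. Starting from $\delta=\beta$ and halving, we therefore reach a set $A=A_\delta$ with
$$\omega\le\mathrm{wd}(A)<2\omega.$$
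Each width, with a direction attaining it, is found by $d$ mixed integer programs in fixed dimension.

Let $q$ be the centroid of $A$, let $F=\{x\in B\mid f(x)=\delta\}$, and put
$$Y=\{(q+u)/2\mid u\text{ is a vertex of }F\}.$$
This set has $O(1)$ points and may be empty. Lemma 4.4 gives $q\in\mathrm{CH}(X\setminus h)$. The point $(q+u)/2$ is the centroid of $(A+u)/2$, which lies in $B\cap\{f\ge0\}$ and has lattice width at least $\omega/2$. So Lemma 4.4 also gives $Y\subseteq\mathrm{CH}(h)$.

Let $c=\{x\in X\mid g(x)\ge0\}$, with $g$ affine, satisfy the hypotheses. Since $c\subseteq h$, we have $g(q)<0$. Since $g\ge0$ on $Y$, it follows that $g>0$ at all vertices of $F$, and hence on $F$. If $x\in X$ and $f(x)\ge\delta$, the segment from $q$ to $x$ meets $F$, so $g(x)>0$. Consequently
$$h\setminus c\subseteq S=\{x\in B\mid0\le f(x)\le\delta\}.$$
As $\delta\le\beta$, some $y\in B$ has $f(y)=-\delta$, and then $(S+y)/2\subseteq A$. In the integer direction attaining $\mathrm{wd}(A)$, the set $S$ thus has width below $4\omega$. Its integer points lie on at most $4\omega$ parallel hyperplanes. ∎

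**Theorem 4.6.** *For fixed $d\ge2$, both $\mathrm{SUPR}(\mathrm{HALFSPACE}_n^d)$ and $\mathrm{DISJ}(\mathrm{HALFSPACE}_n^d)$ are*
$$\Theta\big(\log n+(\log n)^{d-2}\big).$$
*The upper bound is achieved in $\mathit{poly}(\log n)$ time by an algorithm that outputs a defining inequality.*

**Proof:** Let $c$ be the target. We run the learner of (F5). For each of its hypotheses $h$, we either find a counterexample or determine $c$. We first make the halfspace query $h$. A negative answer supplies a counterexample, so assume that $c\subseteq h$.

We can now *test* a point $y\in\mathrm{CH}(h)$ with at most $d+1$ queries. Write $y$ as a convex combination of at most $d+1$ vertices of $\mathrm{CH}(h)$. For each such vertex $v$, ask an inequality that holds on $h\setminus\{v\}$ and fails at $v$. The answer is *yes* exactly when $v\notin c$. So either we obtain a counterexample to $h$, or the test is *passed* and $y\in\mathrm{CH}(c)$.

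In the first stage we test the points of the set $Y$ that Lemma 4.5 gives for $h$. The stage ends at the first hypothesis $h_0\supseteq c$ for which they all pass. We then know $O(1)$ hyperplanes $H_i$ outside which $c$ agrees with $h_0$.

The second stage starts with the hypothesis $h_0$. For each hypothesis $h\supseteq c$, we test those vertices of the polytopes $\mathrm{CH}(h\cap H_i)$ that have not passed before, stopping at the first failure. If there is no failure, then $c$ agrees with $h$ on every $H_i$, so $c=h\cap h_0$. Any remaining equivalence queries can then be answered by integer programming, and the learner of (F5) supplies a defining inequality.

There are $O(\log n)$ hypotheses. Apart from the tests passed in the second stage, each costs $O(1)$ queries. A point passing in the second stage lies in $c$ and is a vertex of $\mathrm{CH}(h\cap H_i)$ for some $h\supseteq c$. It is therefore a vertex of $\mathrm{CH}(c\cap H_i)$.

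To count these vertices, let $j\le d-1$ be the affine dimension of $c\cap H_i$. We may assume $j\ge1$. The integer points of its affine hull form a translate of a lattice that contains $j$ independent vectors of length $O(n)$. This lattice therefore has a basis of vectors of length $O(n)$. Use this basis, with a point of $c\cap H_i$ as origin. By (F1), the set $c\cap H_i$ is then defined in $\mathbb Z^j$ by $2d+1$ inequalities with integer coefficients of size $n^{O(1)}$. By (F2), its hull has $O((\log n)^{d-2})$ vertices. This proves the upper bound, and (F3) gives the time bound.

For the lower bound, take a halfspace with $\Omega((\log n)^{d-2})$ essential points, by (F6). After complementing it if necessary, at least half of them are positive, and Lemma 3.3 applies.

Finally, consider the $n+1$ targets $\{x\in X\mid x_1<j\}$, $0\le j\le n$. A superset or disjointness query asks whether the target avoids some set. Whenever the answer is *no*, the adversary can return one fixed point of that set with least first coordinate. Each query then has at most two possible answers, so $\log(n+1)$ queries are needed. ∎

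## 5 Related results

Theorem 3.2 is strongest when $\kappa(c)$ is small. If only the number of vertices is bounded, a simple change to the algorithm of [11] already improves its $O(m^{\lfloor d/2\rfloor}\log n)$ bound for $d\ge4$.

**Theorem 5.1.** *For fixed $d$, a convex concept with $m\ge1$ vertices is learnable in $\mathit{poly}(m,\log n)$ time with $O(m\log n)$ superset queries from $\mathrm{POLYTOPE}_n^d$, or with $O(m^{\lfloor d/2\rfloor}+m\log n)$ halfspace queries.*

**Proof:** Maintain a set $V$ of vertices of $\mathrm{CH}(c)$ and a description of $\mathrm{CH}(V)$ with integer coefficients of size $n^{O(1)}$. Suppose that one of its inequalities $a\cdot z\le b$ is known to fail on $c$. Binary search on the function $\ell$ of line (9) then finds a new vertex with $O(\log n)$ halfspace queries. One superset query with $\mathrm{CH}(V)\cap X$ either reveals such an inequality or shows that we are done. This gives the first bound.

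For the second, ask the inequalities one at a time. Begin with the at most $2d$ that define the affine hull of $V$, and skip facets already confirmed. Each *no* leads to a new vertex. Facets are asked only when $V$ and $c$ have the same affine hull, so each confirmed facet determines a different facet of $\mathrm{CH}(c)$. There are $O(m^{\lfloor d/2\rfloor})$ of these by the Upper Bound Theorem [18]. ∎

In the parallel model of Bshouty and Cleve [5], a learner with $p$ processors makes $p$ membership queries per step. With $O((\log n)^{d-1})$ processors, [11, Theorem 4.8] learns a halfspace in $O((\log n)^{(d-1)\lfloor d/2\rfloor+1})$ steps. Answering the equivalence queries of (F5) by teaching sets, in the manner of [12], gives $O(\log n)$ steps. Checking many hypotheses at once is faster still.

**Theorem 5.2.** *Fix $d\ge2$ and $\eta>0$, and let $(\log n)^{d-2+\eta}\le p\le n$. With $p$ membership queries per step, the optimal number of steps for learning $\mathrm{HALFSPACE}_n^d$ is $\Theta(\log n/\log p)$. It is achieved in $\mathit{poly}(p,\log n)$ time.*

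**Proof:** The essential points of a halfspace $h$ are computable in polynomial time. Indeed, the vertices of $\mathrm{CH}(h)$ and $\mathrm{CH}(X\setminus h)$ form a teaching set, which contains all essential points. By (F6), one of its points is essential exactly when flipping its label leaves the labelled set linearly separable.

Let $K\subseteq Q$ be the convex set of parameters consistent with the answers so far. Choose a simplex of maximum volume spanned by vertices of the closure of $K$, and take affine coordinates in which it is the standard simplex. In these coordinates $\mathrm{vol}(K)\ge1/D!$, and maximality gives $K\subseteq[-1,1]^D$.

For each of the $(2r+1)^D$ parameters $w$ with coordinates in $r^{-1}\mathbb Z^D\cap[-1,1]^D$, query all essential points of $h_w$. By (F6), for large $n$ this fits into one step with $r=p^{\Omega(1)}$. If some $h_w$ agrees with the answers, it is the target. Otherwise the new consistent set contains no point of $r^{-1}\mathbb Z^D$. By (F4) it lies in a slab of thickness $O(1/r)$, so its volume is $O(\mathrm{vol}(K)/r)$. Lemma 2.1 now bounds the number of steps by $O(\log n/\log p)$.

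Conversely, on the $n+1$ targets $\{x\in X\mid x_1<j\}$, a step has at most $p+1$ outcomes. So at least $\log(n+1)/\log(p+1)$ steps are needed. ∎

## 6 Discussion and open problems

For fixed $d\ge2$ and $1\le k\le n^{1/2-\varepsilon}$, we have determined the superset and disjointness complexity of intersections of $k$ halfspaces up to a constant factor. For $k\ge2$ it has the order of the maximum number of vertices, so collecting vertices is an optimal strategy, and the number of facets of the hull plays no role.

Our upper bound holds for every $k$, but we have not determined the complexity beyond this range. Nor do we claim that Corollary 4.3 or Theorem 5.1 is tight. For boxes, removing a vertex may lead outside the class, so Corollary 3.4 does not carry over.

Theorem 3.2 spends two queries per vertex, while the lower bound charges one. Do $m(c)+O(\kappa(c)\log n)$ queries suffice? Finally, for $k\ge2$ our output is a list of vertices, as in [11]. We leave open whether a description by $k$ inequalities can be produced in polynomial time.
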